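\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Was}{\mathsf W_2}

\title{Fisher Information of Bounded Diffusion Actors:\\
A Sharp Dimension-Free Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion actor is constrained through the size of its drift, but the
discretization error of its next update is controlled through the Fisher
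information of its output. We determine how large the second quantity can be
in terms of the first. For $T$ Euler--Maruyama steps with a measurable drift
of norm at most $B$, the worst-case ratio of the Gaussian-relative Fisher
information to $B^2$, over all dimensions and all $B$, lies between
$2\log T-5$ and $2\log T+4$. The previous bound under this hypothesis was
linear in $T$. The upper bound follows from a Fisher-information counterpart
of Girsanov's entropy inequality: Brownian motion with any adapted drift $u$
has terminal Fisher information at most $2\int_0^1\E|u_t|^2(1-t)^{-1}\dd t$.
The constant $2$ is optimal, and drifts built from capacity-achieving codes
approach it. The proof uses a Wasserstein stability inequality for the times
at which Fisher information crosses each level along the Ornstein--Uhlenbeck
flow. For Schr\"odinger--F\"ollmer policy improvement with a Lipschitz critic,
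we obtain a discretization error of order $\log T/T$ on the uniform grid and
$1/T$ on a quadratic grid, with no derivative of the actor and no exponential
factor in the critic.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The Schr\"odinger--F\"ollmer Actor--Critic (SFAC) method of \citet{sfac}
draws an action by running $T$ Euler--Maruyama steps of a learned drift $b$.
At a fixed state, it reweights the resulting policy $\pi_b$ by a critic
$\widehat Q$,
\begin{equation}
\label{eq:tilt}
\bar\pi(\mathrm da)\propto\exp\{\widehat Q(a)/\lambda\}\,\pi_b(\mathrm da),
\end{equation}
and fits a new drift to Brownian bridges with endpoint law $\bar\pi$. The
output of one sampler thus determines the target of the next. In ordinary
generative modeling, regularity of the target is a hypothesis about the data.
Here it has to be supplied by the previous actor.

The relevant measure of regularity is the Fisher information $I$ relative to
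the standard Gaussian on the action space $\R^d$. It equals the largest mean
square of the next regression target, and the time-discretization term in the
analysis of SFAC is at most $I(\bar\pi)/T$. For $A\sim\pi_b$, Lemmas~D.1
and~D.2 of \citet{sfac} give
\begin{equation}
\label{eq:earlier}
I(\pi_b)\le 2dT+2\E|A|^2,
\qquad
I(\pi_b)\le 2d\{1+\operatorname{Lip}(b)\}^2+2\E|A|^2.
\end{equation}
The first estimate does not make the discretization term small. The second
involves the Lipschitz constant of a trained deep network, which can grow with
the network size. The output bound of the network, in contrast, stays fixed.
This leads to the following question.
\begin{quote}
\emph{If only the size of its drift is bounded, how much Fisher information
can a $T$-step actor create?}
\end{quote}
The same question for relative entropy has the classical answer $B^2/2$ when
$|b|\le B$, by Girsanov's theorem. That argument does not extend directly,
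because differentiating the Girsanov density differentiates the drift.

We show that the answer is $(2\log T+O(1))B^2$. The difficulty is that Fisher
information can change arbitrarily under a small displacement of the sample.
We therefore track a different object: for each level $p$, the amount of
noising needed to bring the Fisher information down to $p$. As a function of
$p$, this quantity is stable under displacements in $L^2$, and noise lowers it
at unit speed. The competition between drift and noise then becomes a scalar
recursion at each level.

\subsection{Contributions}

\begin{itemize}
\item \textbf{A Girsanov-type inequality for Fisher information.}
For a Brownian motion $W$ and any adapted drift $u$, we prove
\[
I\Bigl(\Law\Bigl(W_1+\int_0^1u_t\dd t\Bigr)\Bigr)
\le2\int_0^1\frac{\E|u_t|^2}{1-t}\dd t.
\]
The drift may be discontinuous and path dependent. The main tool is a sharp
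Wasserstein inequality that refines the zero-curvature HWI inequality.

\item \textbf{The worst case for Euler actors, up to an additive constant.}
The supremum of $I(\pi_b)/\|b\|_\infty^2$ lies in
$[2\log T-5,\,2\log T+4]$ for every $T$. Logarithmic growth already occurs in
dimension one, for every fixed drift bound.

\item \textbf{Discretization bounds without actor smoothness.}
If $\widehat Q/\lambda$ is $L$-Lipschitz, the discretization term of one SFAC
update is $O((B+L)^2\log T/T)$. A quadratic time grid removes the logarithm.
The implied constants are universal.
\end{itemize}

\subsection{Related Work}

\paragraph{Diffusions with irregular drift.}
The energy $\E\int|u_t|^2\dd t$ controls the terminal relative entropy
\citep{follmer,lehec}. It also controls time integrals of the Fisher
information of the marginals \citep{follmer,bkrs}. An integrated estimate
gives no bound at the single time at which an actor emits its action. At a
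fixed time, results for bounded measurable drifts give H\"older or Besov
regularity that falls short of a full Sobolev derivative
\citep{banos,romito}. The Fisher-information estimates for Euler schemes in
\citet{mou} and \citet{liwang} assume a smooth drift. To our knowledge,
\eqref{eq:earlier} contains the best previous bounds for the problem studied
here; see Table~\ref{tab:comparison}.

\paragraph{Discretization of diffusion samplers.}
\citet{conforti} bound the sampling error in terms of the relative Fisher
information of the target. \citet{koike} sharpens such bounds through the
F\"ollmer process. In both works the Fisher information is an input, and our
results supply it when the target was itself generated by a sampler. For a
smoothed target and geometrically decreasing steps, Kullback--Leibler (KL)
rates of order $d/T$ \citep{benton} and $d^2/T^2$ \citep{jzl} hold up to
logarithms without smoothness. Our policy-improvement bound concerns the
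unsmoothed target, includes the uniform grid used by SFAC, and has no explicit
dimension factor.

\paragraph{Gradient flows and coding.}
We use the description of the Ornstein--Uhlenbeck flow by an evolution
variational inequality \citep{ags,muratori}. The closest earlier consequences
are the HWI inequality \citep{otto} and the regularizing estimate for the
slope \citep{brezis,ags}. The idea of comparing two flows run for different
times comes from space-time contraction estimates \citep{eks}. Our scalar
recursion is the queueing recursion of \citet{lindley}. The lower bound uses
a known property of capacity-achieving codes: their channel output is nearly
Gaussian until the noise is low enough for decoding, and the estimation error
then drops abruptly \citep{shamai,merhav}. We use these codes as components
of an extremal drift.

\begin{table}[ht]
\centering
\caption{Bounds on $I(\pi_b)$ for $T$ uniform steps and $|b|\le B$.}
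\label{tab:comparison}
\small
\begin{tabular}{lll}
\toprule
Result & Drift & Bound\\
\midrule
\citet[Lemma D.1]{sfac} & Measurable & $\le2dT+2\E|A|^2$\\
\citet[Lemma D.2]{sfac} & Lipschitz
  & $\le2d\{1+\operatorname{Lip}(b)\}^2+2\E|A|^2$\\
Theorem~\ref{thm:sharp} & Measurable & $\le(2\log T+4)B^2$\\
Theorem~\ref{thm:sharp} & Worst case over $d$, $B$ and $b$
  & $\ge(2\log T-5)B^2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Outline}
Section~\ref{sec:preliminaries} fixes the setting, and
Section~\ref{sec:method} introduces the relaxation profile.
Section~\ref{sec:theory} states the theorems. Section~\ref{sec:sketch}
presents the lemmas behind them, and Section~\ref{sec:conclusion} lists what
remains open. The appendix contains all proofs.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}
All statements apply at a fixed state, which we omit. We write $|\cdot|$ for
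the Euclidean norm, $\|b\|_\infty=\sup|b|$, and $x_+=\max\{x,0\}$. Let
$\mathcal P_2(\R^d)$ be the set of laws with finite second moment, equipped
with the quadratic Wasserstein distance $\Was$, and let
$\gamma_d=\mathcal N(0,I_d)$. For $\mu=f\gamma_d$, set
\[
H(\mu)=\KL(\mu\|\gamma_d),
\qquad
I(\mu)=\int|\nabla\log f|^2\dd\mu=4\int|\nabla\sqrt f|^2\dd\gamma_d.
\]
We put $I(\mu)=\infty$ unless $\mu\ll\gamma_d$ and $\sqrt f\in H^1(\gamma_d)$.

\subsection{Ornstein--Uhlenbeck Flow}
For independent $A\sim\mu$ and $Z\sim\gamma_d$, define
\[
S_\theta\mu=\Law\bigl(e^{-\theta}A+\sqrt{1-e^{-2\theta}}\,Z\bigr),
\qquad\theta\ge0.
\]
This semigroup is the Wasserstein gradient flow of $H$. We use three standard
facts, valid for $\mu,\nu\in\mathcal P_2(\R^d)$; see
\citet[Chapter~11]{ags} and \citet[Theorem~3.5]{muratori}.
\begin{itemize}
\item[(F1)] The map $\theta\mapsto I(S_\theta\mu)\in[0,\infty]$ is
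nonincreasing and right-continuous on $[0,\infty)$, and
$H(S_\theta\mu)=\int_\theta^\infty I(S_r\mu)\dd r$. Both $H(S_\theta\mu)$ and
$I(S_\theta\mu)$ are finite for $\theta>0$.
\item[(F2)] For $\theta\le\theta'$, we have
$\Was(S_\theta\mu,S_{\theta'}\mu)\le\int_\theta^{\theta'}I(S_r\mu)^{1/2}\dd r$.
\item[(F3)] If $H(\nu)<\infty$, then for almost every $\theta>0$,
\[
\frac12\frac{\mathrm d}{\mathrm d\theta}\Was^2(S_\theta\mu,\nu)
\le H(\nu)-H(S_\theta\mu).
\]
\end{itemize}

\subsection{Euler Actors and the Schr\"odinger--F\"ollmer Process}
Let $W$ be a $d$-dimensional Brownian motion for a filtration
$(\mathcal F_t)$. A drift $u$ is \emph{admissible} if it is progressively
measurable and $\E\int_0^1|u_t|^2\dd t<\infty$. It generates the process
\begin{equation}
\label{eq:process}
X_t=W_t+\int_0^tu_r\dd r,\qquad0\le t\le1.
\end{equation}
Given a grid $0=t_0<\cdots<t_T=1$ with steps $\Delta_j=t_{j+1}-t_j$ and a
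measurable field $b$, the \emph{Euler actor} $\pi_b$ is the law of $X_1$,
where
\begin{equation}
\label{eq:euler}
X_0=0,\qquad
X_{t_{j+1}}=X_{t_j}+\Delta_jb_j+W_{t_{j+1}}-W_{t_j},\qquad
b_j=b(X_{t_j},t_j).
\end{equation}

For $\mu=f\gamma_d$ with $H(\mu)<\infty$, the Schr\"odinger--F\"ollmer process
$Y$ is the mixture of Brownian bridges from $0$ with endpoint law $\mu$. Its
drift is
\[
v_t=\nabla_y\log\E f(y+\sqrt{1-t}\,Z)\big|_{y=Y_t},
\]
the population target of bridge regression. Put $G_\mu(t)=\E|v_t|^2$. The
process $v$ is a martingale on $[0,1)$, so $G_\mu$ is nondecreasing. Moreover,
\begin{equation}
\label{eq:follmer}
\int_0^1G_\mu(t)\dd t=2H(\mu),
\qquad
G_\mu(t)=\frac1tI\bigl(S_{\frac12\log(1/t)}\mu\bigr)\quad(0<t<1);
\end{equation}
see \citet{lehec} and \citet[Section~2]{koike}. In particular,
$\sup_tG_\mu(t)=I(\mu)$.

\section{Method}
\label{sec:method}

In the rescaled variable $X_t/\sqrt t$, a step of \eqref{eq:euler} with
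$j\ge1$ consists of two operations:
\begin{equation}
\label{eq:split}
\Law\Bigl(\frac{X_{t_j}}{\sqrt{t_j}}\Bigr)
\xrightarrow{\ \text{displacement}\ }
\Law\Bigl(\frac{X_{t_j}+\Delta_jb_j}{\sqrt{t_j}}\Bigr)
\xrightarrow{\ S_\theta\ }
\Law\Bigl(\frac{X_{t_{j+1}}}{\sqrt{t_{j+1}}}\Bigr),
\end{equation}
where $\theta=\frac12\log(t_{j+1}/t_j)$. A drift bound controls only the
Wasserstein length of the first arrow. We need a statistic that determines
$I$ and behaves well under both arrows.

\begin{definition}[Relaxation profile]
For $\mu\in\mathcal P_2(\R^d)$ and $p>0$, let
\[
\tau_\mu(p)=\inf\{\theta\ge0:I(S_\theta\mu)\le p\}.
\]
\end{definition}

By (F1), the profile is finite and nonincreasing, and $\tau_\mu(p)\le\theta$
holds exactly when $I(S_\theta\mu)\le p$. Consequently,
\begin{equation}
\label{eq:profile}
\tau_{S_\theta\mu}=(\tau_\mu-\theta)_+,
\qquad
\{p:\tau_\mu(p)>0\}=(0,I(\mu)),
\qquad
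\int_0^\infty\tau_\mu(p)\dd p=H(\mu).
\end{equation}
Entropy is the area under the profile, and Fisher information is the length
of its support. The second arrow in \eqref{eq:split} lowers the profile by
$\theta$. Our first theorem controls the effect of the first arrow.

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Stability of the Relaxation Profile}

\begin{theorem}[Profile inequality]
\label{thm:profile}
For all $\mu,\nu\in\mathcal P_2(\R^d)$,
\[
\int_0^\infty\{\tau_\mu(p)-\tau_\nu(p)\}^2\dd p\le\Was^2(\mu,\nu).
\]
\end{theorem}

\begin{remark}
The constant is optimal. If $0<I(\mu)<\infty$ and $\nu=S_\epsilon\mu$, the
left side is asymptotic to $\epsilon^2I(\mu)$ as $\epsilon\downarrow0$, while
(F2) bounds the right side by $\epsilon^2I(\mu)$. For laws of finite entropy,
\eqref{eq:profile} and Cauchy--Schwarz also give
\[
H(\mu)-H(\nu)\le\int_0^{I(\mu)}(\tau_\mu-\tau_\nu)\dd p
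\le\sqrt{I(\mu)}\,\Was(\mu,\nu).
\]
This is the HWI inequality without its curvature term.
\end{remark}

\subsection{Sharp Bounds on the Terminal Fisher Information}

\begin{theorem}[Terminal Fisher information]
\label{thm:fisher}
For every admissible drift, the process \eqref{eq:process} satisfies
\begin{equation}
\label{eq:main}
I(\Law(X_1))\le2\int_0^1\frac{\E|u_t|^2}{\log(1/t)}\dd t
\le2\int_0^1\frac{\E|u_t|^2}{1-t}\dd t.
\end{equation}
On any grid, with midpoints $\bar t_j=(t_j+t_{j+1})/2$, the Euler actor
satisfies
\begin{equation}
\label{eq:main-euler}
I(\pi_b)\le2\sum_{j=0}^{T-1}\frac{\Delta_j\,\E|b_j|^2}{1-\bar t_j}.
\end{equation}
\end{theorem}

For the uniform grid $t_j=j/T$, define
\[
\Phi_T=\sup\Bigl\{\frac{I(\pi_b)}{\|b\|_\infty^2}:
d\ge1,\ b\text{ measurable},\ 0<\|b\|_\infty<\infty\Bigr\}.
\]

\begin{theorem}[Worst-case Euler actor]
\label{thm:sharp}
For every $T\ge1$,
\begin{equation}
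\label{eq:sharp}
2\log T-5\le\Phi_T\le2\log T+4.
\end{equation}
Moreover, for every $B>0$ and all sufficiently large $T$, there is a drift in
dimension one with $\|b\|_\infty\le B$ and $I(\pi_b)\ge\frac1{50}B^2\log T$.
\end{theorem}

\begin{remark}
If \eqref{eq:main} held with a constant $c$ in place of $2$, the proof of the
upper bound would give $\Phi_T\le c(\log T+2)$. Hence $2$ is optimal. In the
examples for \eqref{eq:sharp}, both $d$ and $\|b\|_\infty$ are large. The
one-dimensional examples show that a fixed output bound cannot give Fisher
information bounded uniformly in $T$. It therefore cannot give the density
regularity in Assumption~4.4 of \citet{sfac} with constants independent of
$T$.
\end{remark}

\subsection{Error Bound for One Policy-Improvement Step}

Let $Y$ and $v$ be the Schr\"odinger--F\"ollmer process and drift of the
target $\bar\pi$ in \eqref{eq:tilt}. For a new drift $\widehat b$ on a grid
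$(t_j)_{j=0}^T$, define the regression error
\[
\mathcal R(\widehat b)=\sum_{j=0}^{T-1}\Delta_j\,
\E|\widehat b(Y_{t_j},t_j)-v_{t_j}|^2.
\]

\begin{theorem}[Discretization without actor smoothness]
\label{thm:policy}
Let $\pi_b$ be an Euler actor on an arbitrary grid, with $\|b\|_\infty\le B$.
Suppose that $\widehat Q/\lambda$ is bounded and $L$-Lipschitz, and set
$\Gamma=2B+3L$. Then
\begin{equation}
\label{eq:target-size}
G_{\bar\pi}(t)\le3\Gamma^2\log\frac e{1-t},\qquad0\le t<1.
\end{equation}
For every bounded measurable $\widehat b$,
\begin{equation}
\label{eq:policy}
\KL(\bar\pi\|\pi_{\widehat b})\le\frac12\mathcal R(\widehat b)+
\begin{cases}
\dfrac{3\Gamma^2(2+\log T)}{2T},&t_j=j/T,\\[2ex]
\dfrac{18\Gamma^2}{T},&t_j=1-(1-j/T)^2.
\end{cases}
\end{equation}
\end{theorem}

\begin{remark}
The corresponding bound of \citet[Lemmas~5.5 and~D.2]{sfac} has order
\[
\frac1T\Bigl[e^{2\|\widehat Q\|_\infty/\lambda}
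\bigl\{d(1+\operatorname{Lip}(b))^2+\E|A|^2\bigr\}+L^2\Bigr].
\]
Theorem~\ref{thm:policy} removes the exponential factor and
$\operatorname{Lip}(b)$. Under a coordinatewise output bound $B_{\rm net}$,
one may take $B=\sqrt d\,B_{\rm net}$. The estimate is then uniform over
states, iterations, and actor architectures, provided the critics share a
Lipschitz bound. It does not address the assumptions needed to control
$\mathcal R(\widehat b)$ or to convert policy error into return.
\end{remark}

\section{Proof Sketches}
\label{sec:sketch}

\subsection{Proof Sketch of Theorems~\ref{thm:profile} and~\ref{thm:fisher}}
For Theorem~\ref{thm:profile}, we run the flows from $\mu$ and $\nu$ on
separate clocks, so that their Fisher informations pass each level together.
A corrected squared distance then decreases at a rate given by the squared
difference between the clocks. Applied to successive displacements, the
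theorem yields the following estimate. Its indices count backward from the
terminal time.

\begin{lemma}[Perturbed flow]
\label{lem:perturbed}
Let $\theta>0$ and $\mu_0,\ldots,\mu_n\in\mathcal P_2(\R^d)$. Set
$\nu_n=\gamma_d$ and $\nu_{j-1}=S_\theta\mu_j$ for $0\le j\le n$. Then
\[
I(S_\theta\mu_0)\le\sum_{j=0}^n\frac{\Was^2(\mu_j,\nu_j)}{(2j+1)\theta^2}.
\]
\end{lemma}

The case $n=0$ is the classical regularizing estimate. For general $n$, a
level survives only if its total upward displacement over some final stretch
exceeds the elapsed time. Theorem~\ref{thm:fisher} follows as
$\theta\downarrow0$.

\subsection{Proof Sketch of Theorem~\ref{thm:sharp}}
To make the preceding argument tight, we need laws whose profiles are nearly
rectangular. Their Fisher information should stay nearly constant under
noising and then collapse. Codes near their decoding threshold behave in this
way.

\begin{lemma}[Code distributions]
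\label{lem:codes}
Let $\theta_*=\frac12\log2$ and $J(r)=(2e^{-2r}-1)^{-1}$. There are absolutely
continuous laws $\rho_n^r\in\mathcal P_2(\R^n)$, $0\le r<\theta_*$, with
$\rho_n^0=\gamma_n$ and $S_\theta\rho_n^r=\rho_n^{r-\theta}$ for
$0\le\theta<r$. For fixed $0\le r<r'<\theta_*$, they satisfy, as $n\to\infty$,
\[
I(\rho_n^{r'})=nJ(r')+o(n),
\qquad
\Was^2(\rho_n^r,\rho_n^{r'})\le nJ(r')(r'-r)^2+o(n).
\]
\end{lemma}

We divide the coordinates into blocks. Block $\ell$ has dimension roughly
proportional to $1/\ell$ and is pushed past its decoding threshold during the
last $\ell$ steps. The Fisher informations add up to a harmonic sum, whereas
the drift cost of each step is a convergent sum. In dimension one, we use a
lacunary sine series with one frequency for each time scale.

\subsection{Proof Sketch of Theorem~\ref{thm:policy}}
Brownian scaling turns Theorem~\ref{thm:fisher} into a comparison between any
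drift and the Schr\"odinger--F\"ollmer drift with the same terminal law.

\begin{lemma}[Size of the regression target]
\label{lem:kernel}
If $u$ is admissible and $\mu=\Law(X_1)$, then
\[
G_\mu(r)\le3\int_0^1\frac{\E|u_t|^2}{1-rt}\dd t,\qquad0\le r<1.
\]
\end{lemma}

We apply this comparison to the Doob transform of the actor's own path law.

\begin{lemma}[Energy of the tilted actor]
\label{lem:tilted}
Under the assumptions of Theorem~\ref{thm:policy}, $\bar\pi$ is the terminal
law generated by an admissible drift $\bar u$ such that
\[
\int_r^1\E|\bar u_t|^2\dd t\le\Gamma^2(1-r),\qquad0\le r<1.
\]
\end{lemma}

The two lemmas give \eqref{eq:target-size}. The martingale error
decomposition of \citet{sfac} then gives \eqref{eq:policy}.

\section{Conclusion}
\label{sec:conclusion}
In the worst case, a $T$-step actor with drift bound $B$ creates Fisher
information $(2\log T+O(1))B^2$. This growth is slow enough that an output
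bound on the actor, together with a Lipschitz critic, controls the
discretization error of the next policy update. We have not determined the
best coefficient of $\log T$ when the dimension or the drift bound is held
fixed. We also do not claim that \eqref{eq:policy} is optimal for the terminal
KL divergence, since its proof passes through path space.

\section*{Appendix}
Appendices~\ref{app:profile}--\ref{app:policy} prove the four theorems in
order. Appendix~\ref{app:auxiliary} states the remaining cited results.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:profile}}
\label{app:profile}
\begin{proof}
It suffices to treat laws with finite $H$ and $I$. The general case follows by
applying that case to $S_\epsilon\mu$ and $S_\epsilon\nu$ and letting
$\epsilon\downarrow0$, using \eqref{eq:profile}, Fatou's lemma, and continuity
of the flow in $\Was$.

Write $\mu_a=S_a\mu$ and $\nu_c=S_c\nu$. For $p>0$, define
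\[
\Lambda_p(a,c)=\frac12\Was^2(\mu_a,\nu_c)
+(a-c)\{H(\mu_a)-H(\nu_c)\}+\frac p2(a-c)^2.
\]
By (F1) and (F2), this function is locally Lipschitz on $[0,\infty)^2$. When
we differentiate in $a$, the entropy difference in (F3) cancels the one from
the middle term. The same happens in $c$. Thus, almost everywhere on every
line parallel to the respective axis,
\begin{equation}
\label{eq:lyapunov}
\partial_a\Lambda_p\le(a-c)\{p-I(\mu_a)\},
\qquad
\partial_c\Lambda_p\le(c-a)\{p-I(\nu_c)\}.
\end{equation}

Fix $p_*>0$ and $p_0>\max\{p_*,I(\mu),I(\nu)\}$. For an integer $N\ge1$ and
$0\le i\le N$, put
\[
\eta=\frac{p_0-p_*}N,\qquad p_i=p_0-i\eta,\qquad
a_i=\tau_\mu(p_i),\qquad c_i=\tau_\nu(p_i).
\]
The sequences $(a_i)$ and $(c_i)$ are nondecreasing and start at zero. They
are bounded by $R=\max\{\tau_\mu(p_*),\tau_\nu(p_*)\}$, which does not depend
on $N$. For $a\in(a_{i-1},a_i)$, we have $p_i<I(\mu_a)\le p_{i-1}$. The same
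holds for $I(\nu_c)$ when $c\in(c_{i-1},c_i)$. Integrating
\eqref{eq:lyapunov} first in $a$ and then in $c$ gives
\[
\Lambda_{p_{i-1}}(a_i,c_i)\le\Lambda_{p_{i-1}}(a_{i-1},c_{i-1})
+\eta R\,(a_i-a_{i-1}+c_i-c_{i-1}).
\]
The left side equals $\Lambda_{p_i}(a_i,c_i)+\frac\eta2(a_i-c_i)^2$. Summing
over $i$ yields
\begin{equation}
\label{eq:levels}
\Lambda_{p_*}(a_N,c_N)+\frac\eta2\sum_{i=1}^N(a_i-c_i)^2
\le\frac12\Was^2(\mu,\nu)+2\eta R^2.
\end{equation}

The first term is nonnegative. To see this, assume by symmetry that
$a_N\ge c_N$. For $c\in[c_N,a_N]$, we have $I(\nu_c)\le p_*$, so
\eqref{eq:lyapunov} gives $\partial_c\Lambda_{p_*}(a_N,c)\le0$. Hence
\[
\Lambda_{p_*}(a_N,c_N)\ge\Lambda_{p_*}(a_N,a_N)
=\tfrac12\Was^2(\mu_{a_N},\nu_{a_N})\ge0.
\]
Both profiles are bounded and monotone on $[p_*,p_0]$, so their squared
difference is Riemann integrable there. They vanish above $p_0$. Letting
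$N\to\infty$ in \eqref{eq:levels}, and then $p_*\downarrow0$, proves the
theorem.
\end{proof}

\section{Proofs for the Upper Bounds}
\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:perturbed}}
\begin{proof}
Let $e_j=\tau_{\mu_j}-\tau_{\nu_j}$. By \eqref{eq:profile},
\begin{equation}
\label{eq:lindley}
\tau_{\nu_{j-1}}=(\tau_{\nu_j}+e_j-\theta)_+,\qquad\tau_{\nu_n}=0.
\end{equation}
Fix $0<p<I(\nu_{-1})$, so that $\tau_{\nu_{-1}}(p)>0$. Let $m\ge0$ be the
smallest index with $\tau_{\nu_m}(p)=0$. At this $p$, the left side of the
recursion in \eqref{eq:lindley} is positive for $0\le j\le m$, so the positive
part can be dropped. Telescoping gives $\sum_{j=0}^m\{e_j(p)-\theta\}>0$.
Since $\sum_{j=0}^m(2j+1)=(m+1)^2$, Cauchy--Schwarz implies
\[
(m+1)^2\theta^2\le\Bigl(\sum_{j=0}^me_j(p)\Bigr)^2
\le(m+1)^2\sum_{j=0}^n\frac{e_j(p)^2}{2j+1}.
\]
Cancel $(m+1)^2$, integrate over $p\in(0,I(\nu_{-1}))$, and apply
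Theorem~\ref{thm:profile} to each $e_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fisher}}
\begin{proof}
We may assume that the first integral in \eqref{eq:main} is finite. Fix
$\theta>0$, let $r_j=e^{-2j\theta}$, and apply Lemma~\ref{lem:perturbed} to
$\mu_j=\Law(X_{r_j}/\sqrt{r_j})$. For $0\le j<n$,
\[
\nu_j=\Law\Bigl(\frac{X_{r_{j+1}}+W_{r_j}-W_{r_{j+1}}}{\sqrt{r_j}}\Bigr).
\]
This representation couples $\nu_j$ with $\mu_j$. Since
$1-r_{j+1}/r_j\le2\theta$, it gives
\[
\Was^2(\mu_j,\nu_j)\le\frac1{r_j}\E\Bigl|\int_{r_{j+1}}^{r_j}u_t\dd t\Bigr|^2
\le2\theta\int_{r_{j+1}}^{r_j}\E|u_t|^2\dd t.
\]
Similarly, $\Was^2(\mu_n,\gamma_d)\le\int_0^{r_n}\E|u_t|^2\dd t$, which tends
to zero. Letting $n\to\infty$, we obtain
\[
I(S_\theta\Law(X_1))\le2\sum_{j=0}^\infty\int_{r_{j+1}}^{r_j}
\frac{\E|u_t|^2}{(2j+1)\theta}\dd t.
\]
For $t\in(r_{j+1},r_j]$, the denominator is at least $\frac12\log(1/t)$ and
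differs from $\log(1/t)$ by at most $\theta$. Now let $\theta\downarrow0$.
Dominated convergence on the right and (F1) on the left prove the first
inequality in \eqref{eq:main}. The second follows from $\log(1/t)\ge1-t$.

For \eqref{eq:main-euler}, assume that its right side is finite and define
\[
u_t=\frac{1-t}{1-\bar t_j}\,b_j,\qquad t_j\le t<t_{j+1}.
\]
This drift is admissible, and its integral over the $j$th interval is
$\Delta_jb_j$. It therefore generates $\pi_b$. Also,
\[
\int_{t_j}^{t_{j+1}}\frac{|u_t|^2}{1-t}\dd t
=\frac{\Delta_j|b_j|^2}{1-\bar t_j}.
\]
Substitution into \eqref{eq:main} completes the proof.
\end{proof}

\section{Proofs for the Worst-Case Actor}
\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:codes}}
\begin{proof}
Consider the channel $a\mapsto e^{-\theta}a+\sqrt{1-e^{-2\theta}}\,Z$ with
unit input power. Its capacity is $C(\theta)=-\frac12\log(1-e^{-2\theta})$.
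Take the codes of Lemma~\ref{lem:shannon} at $\theta=\theta_*$. Let $A_n$ be
the codeword of a uniform message, with law $\sigma_n$. Write
$\iota_n(\theta)$ for the mutual information between $A_n$ and the channel
output at parameter $\theta$.

Fano's inequality gives $\iota_n(\theta_*)\ge nC(\theta_*)-o(n)$. By data
processing, $\iota_n$ is nonincreasing, and it never exceeds the logarithm of
the number of messages. Hence
\[
\iota_n(\theta)=nC(\theta_*)+o(n),\qquad0<\theta\le\theta_*.
\]
The average divergence of the conditional output law from $\gamma_n$ equals
$\iota_n(\theta)+H(S_\theta\sigma_n)$. Computing this Gaussian divergence
gives
\[
H(S_\theta\sigma_n)=nC(\theta)
-\frac{e^{-2\theta}}2\bigl(n-\E|A_n|^2\bigr)-\iota_n(\theta).
\]
At $\theta=\theta_*$, the nonnegative quantities $H(S_{\theta_*}\sigma_n)$ and
$\frac14(n-\E|A_n|^2)$ sum to $o(n)$, so each is $o(n)$. It follows that
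\begin{equation}
\label{eq:code-entropy}
n^{-1}H(S_\theta\sigma_n)\longrightarrow C(\theta)-C(\theta_*),
\qquad0<\theta\le\theta_*.
\end{equation}
By (F1), the left side is convex in $\theta$, with right derivative
$-I(S_\theta\sigma_n)/n$. When convex functions converge pointwise to a
differentiable limit, their one-sided derivatives converge at interior
points. Thus
\[
n^{-1}I(S_\theta\sigma_n)\longrightarrow-C'(\theta)
=\frac1{e^{2\theta}-1},\qquad0<\theta<\theta_*.
\]

Set $\rho_n^r=S_{\theta_*-r}\sigma_n$ for $r>0$, and $\rho_n^0=\gamma_n$. The
semigroup identity and the formula for $I(\rho_n^{r'})$ follow. By (F1)
and~(F2),
\[
\Was(S_{\theta_*-r}\sigma_n,\rho_n^{r'})\le(r'-r)\,I(\rho_n^{r'})^{1/2}.
\]
This proves the distance bound for $r>0$. For $r=0$, we also use
$\Was(\gamma_n,S_{\theta_*}\sigma_n)=o(\sqrt n)$, which follows from
\eqref{eq:code-entropy} and Talagrand's inequality in
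Lemma~\ref{lem:transport}.
\end{proof}

\subsection{Proof of the Bounds in \eqref{eq:sharp}}
\begin{proof}
By \eqref{eq:main-euler} and convexity of $x\mapsto1/x$,
\[
\Phi_T\le2\sum_{m=1}^T\frac1{m-1/2}
\le4+2\int_1^T\frac{\mathrm dx}x=4+2\log T.
\]
The lower bound is negative for $T\le12$, so fix $T\ge13$. We first construct
a drift with controlled mean square and then make it uniformly bounded.

\medskip\noindent\textbf{A single block.}
Call the step that starts at time $1-m/T$ step $m$, so that step $1$ is the
last. By \eqref{eq:split}, for $m<T$ this step displaces the rescaled variable
by $b/(T\sqrt{1-m/T})$ and then applies $S_{\theta_m}$, where
\[
\theta_m=\frac12\log\Bigl(1+\frac1{T-m}\Bigr)<\frac1{2(T-m)}.
\]
For integers $1\le m\le\ell\le T/4$, set
\[
\vartheta_\ell=\frac1{2(T-\ell)},\qquad
\kappa_{\ell,m}=\frac{2m-1}\ell\,\vartheta_\ell.
\]
Block $\ell$ consists of $n_\ell$ coordinates, with $n_\ell$ chosen below. It
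has zero drift before step $\ell$, so it enters that step with rescaled law
$\rho_{n_\ell}^0$. Suppose it enters step $m\le\ell$ with rescaled law
$\rho_{n_\ell}^r$. Choose its drift so that the displacement is the optimal
map from $\rho_{n_\ell}^r$ to $\rho_{n_\ell}^{r+\kappa_{\ell,m}}$. This map
exists by Lemma~\ref{lem:transport}. The noise then changes the parameter to
$r+\kappa_{\ell,m}-\theta_m$.

These parameters stay in the range of Lemma~\ref{lem:codes}. Indeed, the
increments $\kappa_{\ell,\ell},\ldots,\kappa_{\ell,1}$ decrease and have mean
$\vartheta_\ell$, which exceeds $\theta_m$ for every $m\le\ell$. The parameter
is therefore positive after each step. It never exceeds
$\ell\vartheta_\ell\le1/6<\theta_*$.

\medskip\noindent\textbf{Combining the blocks.}
Define
\[
J_\ell=J(\ell\vartheta_\ell),\qquad
\alpha_\ell=\frac{(1-\ell/T)^2}{\ell J_\ell},\qquad
n_\ell=\lfloor N\alpha_\ell\rfloor,
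\]
and let $N\to\infty$ with $T$ fixed. Since $J$ is increasing,
Lemma~\ref{lem:codes} bounds the mean square drift of block $\ell$ at step $m$
by
\[
T^2N\alpha_\ell J_\ell\kappa_{\ell,m}^2+o(N)
=N\frac{(2m-1)^2}{4\ell^3}+o(N).
\]
By convexity,
$\sum_{\ell\ge m}\ell^{-3}\le\int_{m-1/2}^\infty x^{-3}\dd x=2/(2m-1)^2$. The
full drift thus satisfies
\begin{equation}
\label{eq:power}
P:=\max_j\E|b_j|^2\le N/2+o(N).
\end{equation}

The blocks are independent, so their Fisher informations add. Each ends with
a positive parameter, and $J\ge1$. Hence
$I(\pi_b)\ge N\sum_\ell\alpha_\ell-o(N)$. With $x=\ell/T$,
\[
\ell\alpha_\ell=(1-x)^2\bigl(2e^{-x/(1-x)}-1\bigr)\ge(1-x)(1-3x)\ge1-4x.
\]
Summing over $\ell\le T/4$ gives $\sum_\ell\alpha_\ell\ge\log(T/4)-1$. Since
$2\log4+2<5$, we can use \eqref{eq:power} to fix $N$ such that
\begin{equation}
\label{eq:ratio}
I(\pi_b)/P>2\log T-5.
\end{equation}

\medskip\noindent\textbf{A uniformly bounded drift.}
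Fix $\epsilon>0$ and run $M$ independent copies of this actor. Let
$\widetilde b$ equal the joint drift wherever its squared norm is at most
$(1+\epsilon)MP$, and let it be zero elsewhere. Drive the original and
modified chains with the same noise. By the law of large numbers at each of
the $T$ steps, they coincide with probability tending to one as $M\to\infty$.

Let $\psi$ be a smooth compactly supported vector field on the space of one
copy. Apply Lemma~\ref{lem:dual} to the field
$(\psi(x^{(1)}),\ldots,\psi(x^{(M)}))$. Since $g_\psi$ is bounded, the
coupling gives
\[
\liminf_{M\to\infty}\frac{I(\pi_{\widetilde b})}M\ge\int g_\psi\dd\pi_b.
\]
Therefore $(1+\epsilon)P\,\Phi_T\ge\int g_\psi\dd\pi_b$. Take the supremum
over $\psi$, let $\epsilon\downarrow0$, and apply \eqref{eq:ratio}.
\end{proof}

\subsection{Proof of the One-Dimensional Lower Bound}
\begin{proof}
Let $h=1/T$ and $\mathcal K=\{k_0,\ldots,\lfloor\log_4T\rfloor-1\}$, where
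$k_0\ge1$ will depend only on $B$. For $k\in\mathcal K$, set
\[
\mathcal J_k=\{j:4^{-k-1}<1-t_j\le4^{-k}\},
\qquad
b(x,t_j)=-B\sin(2^kx)\quad\text{for }j\in\mathcal J_k.
\]
The drift is zero at all other times, and in particular before time $3/4$.
Since $h\le4^{-k-1}$, we have $h|\mathcal J_k|\ge\frac124^{-k}$.

For $\xi>0$, iterating \eqref{eq:euler} gives
\begin{equation}
\label{eq:duhamel}
\E e^{\mathrm i\xi X_{t_n}}=e^{-t_n\xi^2/2}
+\sum_{j<n}e^{-(t_n-t_j)\xi^2/2}\,
\E\bigl[e^{\mathrm i\xi(X_{t_j}+hb_j)}-e^{\mathrm i\xi X_{t_j}}\bigr].
\end{equation}
We have $h\sum_{m\ge1}e^{-mh\xi^2/2}\le2/\xi^2$ and $e^{-3\xi^2/8}\le1/\xi$.
Thus $|\E e^{\mathrm i\xi X_{t_n}}|\le(1+2B)/\xi$ whenever $t_n\ge3/4$. For
such $n$ and for $k,l\in\mathcal K$, the product formula for sines yields
\begin{equation}
\label{eq:orthogonal}
\Bigl|\E\bigl[\sin(2^kX_{t_n})\sin(2^lX_{t_n})\bigr]
-\tfrac12\mathbf 1_{\{k=l\}}\Bigr|\le\beta\,2^{-\max\{k,l\}},
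\qquad\beta=2+3B.
\end{equation}

Now take $\xi=2^k$ with $k\in\mathcal K$. By \eqref{eq:orthogonal}, for every
$j$,
\[
-\E[b_j\sin(\xi X_{t_j})]\ge
B\bigl(\tfrac12\mathbf 1_{\{j\in\mathcal J_k\}}-\beta/\xi\bigr).
\]
Take real parts in \eqref{eq:duhamel} with $n=T$, and use
$\cos(x+y)-\cos x\ge-y\sin x-y^2/2$. The exponential weight is at least
$e^{-1/2}$ on $\mathcal J_k$, and $h\xi^2\le1$. We obtain
\[
\E\cos(\xi X_1)\ge\frac B{4\sqrt e\,\xi}-\frac{2B\beta+B^2}{\xi^2}.
\]
Since $4\sqrt e<8$, we can choose $k_0$ so that $2^k\E\cos(2^kX_1)\ge B/8$ for
every $k\in\mathcal K$.

Apply Lemma~\ref{lem:dual} to
$\psi(x)=-\frac B4\sum_{k\in\mathcal K}\sin(2^kx)$. The preceding estimate and
\eqref{eq:orthogonal} give
\[
-2\E\psi'(X_1)\ge\frac{B^2|\mathcal K|}{16},
\qquad
\E\psi(X_1)^2\le\frac{B^2|\mathcal K|}{32}+O_B(1).
\]
As $\E X_1^2\le(1+B)^2$, Cauchy--Schwarz gives
$|\E[X_1\psi(X_1)]|=O_B(|\mathcal K|^{1/2})$. Hence, as $T\to\infty$,
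\[
I(\pi_b)\ge\frac{B^2|\mathcal K|}{32}-O_B(|\mathcal K|^{1/2})
=(1-o(1))\frac{B^2\log T}{32\log4}.
\]
The claim follows because $32\log4<50$.
\end{proof}

\section{Proofs for Policy Improvement}
\label{app:policy}

\subsection{Proof of Lemma~\ref{lem:kernel}}
\begin{proof}
Suppose first that $r\ge2/3$. Extend $W$ beyond time $1$ with independent
increments, and set $u=0$ there. The process $\widetilde X_t=\sqrt r\,X_{t/r}$
has the form \eqref{eq:process}, with drift $r^{-1/2}u_{t/r}$. Its law at time
$1$ is $S_{\frac12\log(1/r)}\mu$. By \eqref{eq:follmer} and
Theorem~\ref{thm:fisher},
\[
rG_\mu(r)\le2\int_0^r\frac{\E|u_{t/r}|^2}{r(1-t)}\dd t
=2\int_0^1\frac{\E|u_t|^2}{1-rt}\dd t.
\]
This suffices because $2/r\le3$. For $r<2/3$, monotonicity of $G_\mu$,
\eqref{eq:follmer}, and Lemma~\ref{lem:girsanov} give
\[
G_\mu(r)\le3\int_{2/3}^1G_\mu(t)\dd t\le6H(\mu)\le3\int_0^1\E|u_t|^2\dd t.
\]
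Since $1-rt\le1$, the claim follows in this case too.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tilted}}
\begin{proof}
Write $q=\widehat Q/\lambda$. Realize $\pi_b$ through \eqref{eq:process} in
the filtration of $W$, with $u_t=b_j$ on the $j$th interval of its grid. Then
$|u_t|\le B$. The martingale $M_t=\E[e^{q(X_1)}\mid\mathcal F_t]$ is bounded
above and away from zero. By martingale representation,
$\mathrm dM_t=M_tw_t\cdot\mathrm dW_t$ for an admissible $w$.

Let $\bar\E$ denote expectation under the probability measure with density
$M_1/M_0$. Under this measure, $\bar W_t=W_t-\int_0^tw_r\dd r$ is a Brownian
motion by Girsanov's theorem. Moreover, $X$ has the admissible drift
$\bar u=u+w$, and $X_1\sim\bar\pi$.

Fix $r<1$. Put $\epsilon=1-r$ and
$V=(\epsilon^{-1}\bar\E\int_r^1|w_t|^2\dd t)^{1/2}$. Since
\[
\log\frac{M_1}{M_r}=\int_r^1w_t\cdot\mathrm d\bar W_t
+\frac12\int_r^1|w_t|^2\dd t,
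\]
we have
\begin{equation}
\label{eq:remaining}
\tfrac12\epsilon V^2=\bar\E[q(X_1)-\log M_r].
\end{equation}
Let $q_\epsilon(x)=\E q(x+\sqrt\epsilon Z)$. Under the original measure,
Jensen's inequality and the Lipschitz bound give
\[
\log M_r\ge\E[q(X_1)\mid\mathcal F_r]\ge q_\epsilon(X_r)-LB\epsilon.
\]
Under the tilted measure, compare $X_1$ with $X_r+\bar W_1-\bar W_r$ to obtain
\[
\bar\E q(X_1)\le\bar\E q_\epsilon(X_r)+L\epsilon(B+V).
\]
Substitution into \eqref{eq:remaining} yields $V^2\le4LB+2LV$. Thus
$V\le L+\sqrt{L^2+4LB}\le3L+B$. By Minkowski's inequality,
\[
\bar\E\int_r^1|\bar u_t|^2\dd t\le\epsilon(B+V)^2\le\epsilon\Gamma^2.
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:policy}}
\begin{proof}
Write $G=G_{\bar\pi}$. The kernel $t\mapsto(1-rt)^{-1}$ is positive and
nondecreasing, so it is a positive mixture of indicators of intervals
$[a,1]$. Lemmas~\ref{lem:kernel} and~\ref{lem:tilted} therefore imply
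\[
G(r)\le3\Gamma^2\int_0^1\frac{\mathrm dt}{1-rt}
=3\Gamma^2\sum_{k\ge0}\frac{r^k}{k+1}
\le3\Gamma^2\Bigl(1+\log\frac1{1-r}\Bigr).
\]
This is \eqref{eq:target-size}.

Because $v$ is a martingale, $v_t-v_{t_j}$ is orthogonal to
$v_{t_j}-\widehat b(Y_{t_j},t_j)$ for $t\ge t_j$. Lemma~\ref{lem:girsanov}
thus gives
\[
2\KL(\bar\pi\|\pi_{\widehat b})\le\mathcal R(\widehat b)+\mathcal D,
\qquad
\mathcal D=\sum_{j=0}^{T-1}\int_{t_j}^{t_{j+1}}\{G(t)-G(t_j)\}\dd t.
\]
By monotonicity, $G(t_{j+1})\ge\Delta_j^{-1}\int_{t_j}^{t_{j+1}}G(t)\dd t$ for
$j\le T-2$. With the convention $\Delta_T=0$, it follows that
\begin{equation}
\label{eq:grid}
\mathcal D\le\sum_{j=0}^{T-1}\Bigl(1-\frac{\Delta_{j+1}}{\Delta_j}\Bigr)
\int_{t_j}^{t_{j+1}}G(t)\dd t.
\end{equation}
On the uniform grid only the last term remains, and
\[
\mathcal D\le3\Gamma^2\int_0^{1/T}\log\frac ex\dd x
=\frac{3\Gamma^2(2+\log T)}T.
\]
On the quadratic grid, put $m=T-j$. Then $\Delta_j=(2m-1)/T^2$, so the
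coefficient in \eqref{eq:grid} is at most $2/m$. Also, $\sqrt{1-t}\le m/T$ on
$[t_j,t_{j+1}]$. Hence
\[
\mathcal D\le\frac2T\int_0^1\frac{G(t)}{\sqrt{1-t}}\dd t
\le\frac{6\Gamma^2}T\int_0^1\frac{\log(e/x)}{\sqrt x}\dd x
=\frac{36\Gamma^2}T.
\]
Both cases of \eqref{eq:policy} follow.
\end{proof}

\section{Auxiliary Results}
\label{app:auxiliary}

\begin{lemma}[Gaussian channel coding; {\citealp[Chapter~9]{cover}}]
\label{lem:shannon}
Fix $\theta>0$. For the channel
$a\mapsto e^{-\theta}a+\sqrt{1-e^{-2\theta}}\,Z$ on $\R^n$, there are codes
with $M_n$ messages and codewords of norm at most $\sqrt n$ such that
$n^{-1}\log M_n\to-\frac12\log(1-e^{-2\theta})$ and the decoding error
probability tends to zero.
\end{lemma}

\begin{lemma}[\citealp{brenier,talagrand}]
\label{lem:transport}
Let $\mu,\nu\in\mathcal P_2(\R^d)$. If $\mu$ is absolutely continuous, there
is a measurable map $\mathsf T$ that sends $\mu$ to $\nu$ and satisfies
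$\int|\mathsf T(x)-x|^2\dd\mu=\Was^2(\mu,\nu)$. For every $\mu$, we have
$\Was^2(\mu,\gamma_d)\le2H(\mu)$.
\end{lemma}

The next statement is the standard dual form of Fisher information. It
follows from Gaussian integration by parts and $L^2(\mu)$ duality.

\begin{lemma}[Dual formula]
\label{lem:dual}
For a vector field $\psi$ on $\R^d$, let
$g_\psi(x)=2x\cdot\psi(x)-2\nabla\cdot\psi(x)-|\psi(x)|^2$. For
$\mu\in\mathcal P_2(\R^d)$,
\[
I(\mu)=\sup_\psi\int g_\psi\dd\mu.
\]
The supremum may be taken over smooth compactly supported fields, or over
smooth bounded fields with bounded first derivatives.
\end{lemma}

\begin{lemma}[Girsanov bounds; {\citealp{lehec}; \citealp[Appendix~D]{sfac}}]
\label{lem:girsanov}
For admissible $u$, we have $2H(\Law(X_1))\le\int_0^1\E|u_t|^2\dd t$. If
$H(\mu)<\infty$, $Y$ is the Schr\"odinger--F\"ollmer process of $\mu$ with
drift $v$, and $\widehat b$ is bounded and measurable, then
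\[
2\KL(\mu\|\pi_{\widehat b})\le\sum_{j=0}^{T-1}\int_{t_j}^{t_{j+1}}
\E|v_t-\widehat b(Y_{t_j},t_j)|^2\dd t.
\]
\end{lemma}

\begin{thebibliography}{99}
\small

\bibitem[Ambrosio et~al.(2008)]{ags}
Ambrosio L, Gigli N, Savar\'e G (2008) \emph{Gradient Flows in Metric Spaces
and in the Space of Probability Measures}, 2nd edn. Birkh\"auser.

\bibitem[Ba\~nos and Kr\"uhner(2017)]{banos}
Ba\~nos D, Kr\"uhner P (2017) H\"older continuous densities of solutions of
SDEs with measurable and path dependent drift coefficients. \emph{Stochastic
Processes and their Applications} 127.

\bibitem[Benton et~al.(2024)]{benton}
Benton J, De Bortoli V, Doucet A, Deligiannidis G (2024) Nearly $d$-linear
convergence bounds for diffusion models via stochastic localization.
\emph{ICLR}.

\bibitem[Bogachev et~al.(2015)]{bkrs}
Bogachev VI, Krylov NV, R\"ockner M, Shaposhnikov SV (2015)
\emph{Fokker--Planck--Kolmogorov Equations}. American Mathematical Society.

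\bibitem[Brenier(1991)]{brenier}
Brenier Y (1991) Polar factorization and monotone rearrangement of
vector-valued functions. \emph{Communications on Pure and Applied
Mathematics} 44.

\bibitem[Brezis(1973)]{brezis}
Brezis H (1973) \emph{Op\'erateurs maximaux monotones et semi-groupes de
contractions dans les espaces de Hilbert}. North-Holland.

\bibitem[Conforti et~al.(2025)]{conforti}
Conforti G, Durmus A, Gentiloni Silveri M (2025) KL convergence guarantees for
score diffusion models under minimal data assumptions. \emph{SIAM Journal on
Mathematics of Data Science} 7.

\bibitem[Cover and Thomas(2006)]{cover}
Cover TM, Thomas JA (2006) \emph{Elements of Information Theory}, 2nd edn.
Wiley.

\bibitem[Erbar et~al.(2015)]{eks}
Erbar M, Kuwada K, Sturm KT (2015) On the equivalence of the entropic
curvature-dimension condition and Bochner's inequality on metric measure
spaces. \emph{Inventiones Mathematicae} 201.

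\bibitem[F\"ollmer(1986)]{follmer}
F\"ollmer H (1986) Time reversal on Wiener space. In: \emph{Stochastic
Processes: Mathematics and Physics}, Lecture Notes in Mathematics 1158.
Springer.

\bibitem[Jiao et~al.(2026)]{sfac}
Jiao Y, Kang L, Yang JZ, Ying J (2026) Schr\"odinger--F\"ollmer actor--critic:
diffusion policy improvement with finite-sample analysis. arXiv:2609.33239.

\bibitem[Jiao, Zhou and Li(2025)]{jzl}
Jiao Y, Zhou Y, Li G (2025) Optimal convergence analysis of DDPM for general
distributions. arXiv:2510.27562.

\bibitem[Koike(2026)]{koike}
Koike Y (2026) Connections between the F\"ollmer process and the denoising
diffusion probabilistic model. arXiv:2605.18040.

\bibitem[Lehec(2013)]{lehec}
Lehec J (2013) Representation formula for the entropy and functional
inequalities. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et
Statistiques} 49.

\bibitem[Li and Wang(2022)]{liwang}
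Li L, Wang Y (2022) A sharp uniform-in-time error estimate for stochastic
gradient Langevin dynamics. arXiv:2207.09304.

\bibitem[Lindley(1952)]{lindley}
Lindley DV (1952) The theory of queues with a single server.
\emph{Proceedings of the Cambridge Philosophical Society} 48.

\bibitem[Merhav et~al.(2010)]{merhav}
Merhav N, Guo D, Shamai S (2010) Statistical physics of signal estimation in
Gaussian noise: theory and examples of phase transitions. \emph{IEEE
Transactions on Information Theory} 56.

\bibitem[Mou et~al.(2022)]{mou}
Mou W, Flammarion N, Wainwright MJ, Bartlett PL (2022) Improved bounds for
discretization of Langevin diffusions: near-optimal rates without convexity.
\emph{Bernoulli} 28.

\bibitem[Muratori and Savar\'e(2020)]{muratori}
Muratori M, Savar\'e G (2020) Gradient flows and evolution variational
inequalities in metric spaces. I: structural properties. \emph{Journal of
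Functional Analysis} 278.

\bibitem[Otto and Villani(2000)]{otto}
Otto F, Villani C (2000) Generalization of an inequality by Talagrand and
links with the logarithmic Sobolev inequality. \emph{Journal of Functional
Analysis} 173.

\bibitem[Romito(2018)]{romito}
Romito M (2018) A simple method for the existence of a density for stochastic
evolutions with rough coefficients. \emph{Electronic Journal of Probability}
23.

\bibitem[Shamai and Verd\'u(1997)]{shamai}
Shamai S, Verd\'u S (1997) The empirical distribution of good codes.
\emph{IEEE Transactions on Information Theory} 43.

\bibitem[Talagrand(1996)]{talagrand}
Talagrand M (1996) Transportation cost for Gaussian and other product
measures. \emph{Geometric and Functional Analysis} 6.

\end{thebibliography}
\end{document}
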